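# How much dependence can ranks create? Dimension-free bounds for estimation by ranks and sub-sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collet estimates a copula density $c$ on $[0,1]^d$ by the histogram of the rank vectors of sub-samples of size $m$. Its mean, normalized as a density $c_m$, is at most $d!\max c$. We study how much of this growth with $d$ is real. In the supremum norm, $d!$ cannot be improved by more than a factor $e$. In $L^2$ the dimension can be removed. Over all $d$, all $m$ and all copula densities bounded by $K$, the largest value of $\|c_m-1\|_2^2$ is $\exp(\Theta(\log^2K))$ as $K\to\infty$, although $\|c-1\|_2^2<K$. More generally, let $1<p<q\le\infty$. If the Rényi divergence of order $q$ from independence is at most $D$, the largest divergence of order $p$ after ranking is $\Theta(D^{p(q-1)/(q-p)})$ as $D\to\infty$. For $p=q=2$ there is a transition: $c_m$ is uniformly bounded in $L^2$ when $c$ lies in a small $L^2$ ball around independence, and can grow exponentially with $m$ on a larger one.

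**Keywords:** ranks; sub-sampling; copula; Rényi divergence; spacings

**AMS Subject Classification:** 62G07; 62G30; 62H05; 94A17

## 1. Introduction

The purpose of this paper is to measure how much ranking can inflate dependence. Draw $m$ observations from a copula density $c$ in dimension $d$, and keep the vector of ranks of one of them. Collet (2007, 2013) estimates the law of this vector by sub-sampling, and uses it in place of $c$ for testing and regression. Write $c_m$ for its density with respect to the uniform law on $\{1,\dots,m\}^d$.

Collet (2013) justifies the substitution by showing that $\|c_m-1\|_2^2\to\|c-1\|_2^2$ for a fixed continuous bounded $c$. The argument rests on a domination of the form $c_m\lesssim d!\max c$. Since the method is meant to resist the curse of dimensionality, one would like to know whether the factorial is necessary. Data processing does not answer this. A rank vector depends on all $m$ observations, so data processing allows a divergence to be multiplied by $m$.

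In dimension two, $c_m$ describes the rank of a concomitant of an order statistic (David, O'Connell and Yang 1977; Yang 1977). Barakat and El-Shandidy (2004) give multivariate formulas. After smoothing, $c_m$ is the mean density of the empirical beta copula of Segers, Sibuya and Tsukahara (2017). These works keep $d$ fixed.

The closest uniform estimates concern permutations. For the Kullback–Leibler divergence, the entropy inequalities of Carlen, Lieb and Loss (2006) and Bristiel and Caputo (2021) quickly give a bound free of $d$ and $m$ (Section 4.1). Han and Niles-Weed (2024) and Liang and Han (2025) bound the $\chi^2$ divergence of a mixture over one random permutation, uniformly in its length. Our problem involves $d$ dependent permutations with $d$ unbounded, and we know of no earlier bound uniform in $d$ and $m$ for a divergence of order greater than one.

We obtain the following results.

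- For $1<p<q\le\infty$, a bound on $\|c\|_q$ gives a bound on $\|c_m\|_p$ free of $d$ and $m$. For large $\|c\|_q$, an example shows that the logarithm of our bound has the right order.
- For $p=q>1$ no such bound holds on large balls. In $L^2$ the critical radius lies between $1/\sqrt2$ and $4$.
- Among densities with a given bound, the upper half of Collet's $L^2$ limit is uniform in the dimension.
- In the supremum norm, the best constant in dimension $d$ lies between $d!/e$ and $d!$.

These statements concern the mean of the estimator. They do not address its sampling fluctuations or the power of a test. The main proofs are in the appendices.

## 2. Description of the rank law

### 2.1 Notation and principles

Let $d,m\ge2$ and $M=m-1$. A *copula density* is a probability density on $[0,1]^d$ with uniform marginals. Let $\mathbf X(0),\dots,\mathbf X(M)$ be independent with copula density $c$. We call $\mathbf X(1),\dots,\mathbf X(M)$ the *reference points*. Put
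$$R_l=1+\#\{j\ge1:X_l(j)<X_l(0)\},\qquad P(\mathbf r,c)=\mathbb P(\mathbf R=\mathbf r),\qquad c_m(\mathbf r)=m^dP(\mathbf r,c).$$
Collet's estimator $\hat P_n$ averages the histograms of rank vectors over the $m$-subsets of an $n$-sample. Its mean is $P(\cdot,c)$ for every $n\ge m$.

Norms on $[0,1]^d$ and on $\{1,\dots,m\}^d$ refer to the uniform probability, and $|A|$ is the Lebesgue measure of a set $A$ of real points. We write $p'=p/(p-1)$, with $\infty'=1$. The Rényi divergences of a density $f$ from the uniform law are
$$D_p(f)=p'\log\|f\|_p\quad(1<p\le\infty),\qquad D_1(f)=\int f\log f .$$
In particular $D_2(f)=\log(1+\|f-1\|_2^2)$. These divergences are nondecreasing in $p$, additive over products, and obey data processing (van Erven and Harremoës 2014). Hence
$$D_p(c_m)\le m\,D_p(c).\tag{1}$$
We write $\mathrm{KL}(Q\|P)$ for the Kullback–Leibler divergence between two laws.

### 2.2 Examples

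Inflation is already visible in medium dimensions. Let $c$ be uniform on $[0,\frac12]^d\cup[\frac12,1]^d$. With probability $2^{-m}$, the point $\mathbf X(0)$ is alone in the lower cube, and then $\mathbf R=(1,\dots,1)$. The upper cube behaves symmetrically, so $\|c_m\|_2^2\ge2m^d4^{-m}$. Take $d=10$ and $m=8$, the sub-sample size of Collet's power study. Then
$$\|c-1\|_2^2=511,\qquad \|c_m-1\|_2^2\ge32767 .$$

Our lower bounds obtain the same effect at a much smaller cost in the norm of $c$. Fix $a\in(0,1)$. Let $\Delta_k$ be the set of points with exactly $k$ coordinates below $a$, and let $u_k$ be the uniform density on $\Delta_k$. For $0<k<d$ and $0\le\varepsilon\le a$, define
$$c=(1-\eta-\varepsilon)\,u_0+\eta\,u_k+\varepsilon\,u_d,\qquad \eta=(a-\varepsilon)d/k .\tag{2}$$
Assume $\eta+\varepsilon\le1$. Each marginal gives mass $a$ to $[0,a]$ and is constant on both sides of $a$, so $c$ is a copula density. If $\mathbf X(0)\in\Delta_d$ and all the reference points lie in $\Delta_0$, every rank equals one. Therefore
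$$P((1,\dots,1),c)\ge\varepsilon(1-\eta-\varepsilon)^m,\qquad \|c_m\|_p\ge m^{d/p'}\varepsilon(1-\eta-\varepsilon)^m.\tag{3}$$
A single event, of probability exponential in $m$, empties $[0,a]$ of reference points in all $d$ coordinates at once.

The examples in this paper are piecewise constant. They can be made continuous at an arbitrarily small loss. Indeed, Bernstein–Durrmeyer smoothing preserves uniform marginals, increases no $L^q$ norm and converges in $L^1$, while $P(\mathbf r,\cdot)$ is continuous in $L^1$.

## 3. Theoretical results

**Can the dimension be removed?** It can, as soon as $c$ is controlled in a stronger norm than the one used for $c_m$. For $1<p<q\le\infty$, put
$$\gamma=\frac{p(q-1)}{q-p}\qquad(\gamma=p\text{ if }q=\infty).$$
Then $\gamma>1$ and $\gamma'=p'/q'$.

**Theorem 1.** *Let $1<p<q\le\infty$. There is a constant $C$, depending only on $p$ and $q$, such that the following hold for every $D\ge1$.*

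*(a) For all $d$ and $m$, every copula density with $D_q(c)\le D$ satisfies*
$$D_p(c_m)\le C\,D\min\{m^{1/\gamma'},\,D^{\gamma-1}\}.$$

*(b) If $C\le m\le D^\gamma/C$, there are a dimension $d$ and a bounded copula density with $D_q(c)\le D$ and*
$$D_p(c_m)\ge D\,m^{1/\gamma'}/C .$$

*Consequently, the supremum of $D_p(c_m)$ over all $d$, $m$ and $c$ with $D_q(c)\le D$ is of order $D^\gamma$ as $D\to\infty$.*

Collet's setting is $p=2$, $q=\infty$.

**Corollary.** *There is an absolute constant $C$ such that, for all large $K$,*
$$\exp\big(\tfrac1C\log^2K\big)\le\sup_{d,\,m}\ \sup_{c\le K}\|c_m-1\|_2^2\le\exp\big(C\log^2K\big).$$

Thus the factorial disappears, but no power of $\max c$ can replace it. In the example, $d$ and $m$ are both of order $\log^2K$.

**Is the stronger norm needed?** The exponent $\gamma$ tends to infinity as $q$ decreases to $p$. At $q=p=2$, the answer depends on the size of the dependence.

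**Theorem 2.**

*(a) For all $d$ and $m$, every copula density with $\|c-1\|_2<1/\sqrt2$ satisfies*
$$\|c_m\|_2\le\frac{\|c\|_2}{1-\sqrt2\,\|c-1\|_2}.$$

*(b) For all large $m$, there is a bounded copula density in dimension $d=m$ with $\|c-1\|_2\le4$ and $\|c_m\|_2\ge1.008^m$.*

*(c) For every $p\in(1,\infty]$ and $m\ge11$, there is a bounded copula density, in dimension $\lceil3p'm\rceil$, with $\|c\|_p\le e^{77p'}$ and $\|c_m\|_p\ge e^m$.*

We have not determined the critical radius between (a) and (b).

**Large sub-samples.** For bounded densities, the inflation vanishes as $m$ grows, at a rate that does not involve $d$. No smoothness is required.

**Theorem 3.** *For every $K\ge1$ there is a constant $C_K$ such that, for all $d$, all $m$ and all copula densities $c\le K$,*
$$\|c_m-1\|_2^2\le\|c-1\|_2^2+C_K\,m^{-1/7}.$$

**Fixed dimension.** Finally, Collet's domination is nearly optimal in the norm in which it is stated.

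**Proposition 4.** *Every copula density satisfies $\|c_m\|_p\le(d!)^{1/p'}\|c\|_p$ for $1<p\le\infty$. Moreover, in each dimension $d$,*
$$\sup_{m,\ c\text{ bounded}}\frac{\|c_m\|_\infty}{\|c\|_\infty}\ge d!\Big(1-\frac1d\Big)^{d-1}>\frac{d!}{e}.$$

## 4. Consequences for the method

### 4.1 Use for testing independence

Collet's theory concerns the statistic $T=\|m^d\hat P_n-1\|_2^2$. By Jensen's inequality, $\mathbb ET\ge\|c_m-1\|_2^2$ for every $n$. More observations therefore do not remove the inflation in the Corollary or in Theorem 2.

Collet's power study uses the Kullback–Leibler divergence, which behaves much better:
$$D_1(c_m)\le\rho_m D_1(c),\qquad\rho_m=\frac{m\log m}{\log m!}\le2 .$$
This follows from the subadditivity theorem of Bristiel and Caputo (2021): every random permutation $\sigma$ of $m$ items satisfies
$$\sum_i\mathrm{KL}(\sigma(i)\|\mathrm{unif})\le\rho_m\,\mathrm{KL}(\sigma\|\mathrm{unif}).$$
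Let $\sigma_l$ rank the $l$th coordinates of the sample. Apply the theorem to $\sigma_l$ given $\sigma_1,\dots,\sigma_{l-1}$, and sum over $l$. By the chain rule and convexity, the left side is at least $mD_1(c_m)$. By data processing, the right side is at most $\rho_m\,mD_1(c)$. We do not know whether $\rho_m$ can be replaced by $1$.

### 4.2 Use for regression

For regression, Collet smooths the estimator with Beta kernels. The mean of the result is
$$\tilde c_m(\mathbf x)=\sum_{\mathbf r}P(\mathbf r,c)\prod_{l=1}^d\beta_{r_l}(x_l),$$
where $\beta_r$ is the Beta$(r,m+1-r)$ density. This is also the mean density of the empirical beta copula of an $m$-sample.

Theorem 1 and its Corollary hold for $\tilde c_m$ as well. The smoothing sends the uniform law to the uniform law, so $D_p(\tilde c_m)\le D_p(c_m)$. The lower bound is proved for both densities in Section A.1.

## Appendix A. Proof of Theorem 1

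### A.1 The lower bound

Let $p,q\in(1,\infty]$, $a\le1/4$, $d\ge q'$ and $ad\ge1$. In (2), take $k=\lceil2ad\rceil\le3ad$ and $\varepsilon=a^{d/q'}\le a$. Then $\eta\le1/2$, so $1-\eta-\varepsilon\ge1/4$. Moreover,
$$|\Delta_0|\ge e^{-2ad},\qquad|\Delta_k|\ge(ad/k)^ke^{-2ad}\ge e^{-6ad},\qquad\|\varepsilon u_d\|_q=1.$$
Together with (3), this gives
$$\|c\|_q\le e^{7ad},\qquad D_p(c_m)\ge d\log\big(ma^{p'/q'}\big)-p'm\log4.\tag{4}$$

Now let $p<q$ and $C\le m\le D^\gamma/C$, with $C$ large. Choose
$$a=(e^2/m)^{1/\gamma'},\qquad d=\lfloor D/(7q'a)\rfloor .$$
The conditions above hold, $D_q(c)\le D$, and
$$d\ge\frac{Dm^{1/\gamma'}}{14e^2q'}\ge\frac{C^{1/\gamma}m}{14e^2q'}\ge2p'm\log4 .$$
Hence $D_p(c_m)\ge2d-p'm\log4\ge3d/2$, which proves (b).

For the smoothed density, keep only the term $\mathbf r=(1,\dots,1)$. Since $\|\beta_1\|_p^p\ge m^{p-1}/p$, the lower bound in (4) decreases by at most $d(\log p)/(p-1)\le d$. Thus $D_p(\tilde c_m)\ge d/2$.

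### A.2 Reduction to the rank of a uniform point

Replace $\mathbf X(0)$ by a uniform point $\mathbf U$, independent of the reference points. In the rest of this appendix, $\mathbf R$ is the rank vector of $\mathbf U$. Define
$$\mathcal K\varphi(\mathbf r)=m^d\,\mathbb E[\varphi(\mathbf U);\,\mathbf R=\mathbf r],\qquad W=\mathcal K1 .$$
The operator $\mathcal K$ is positive and preserves integrals, and $c_m=\mathcal Kc$. Hölder's inequality gives $c_m\le(\mathcal Kc^q)^{1/q}W^{1/q'}$, or $c_m\le\|c\|_\infty W$ when $q=\infty$. Since $1/p=1/q+1/(q'\gamma)$, a second application gives
$$\|c_m\|_p\le\|c\|_q\|W\|_\gamma^{1/q'},\qquad\text{that is,}\qquad D_p(c_m)\le\gamma'D_q(c)+D_\gamma(W).\tag{5}$$
This also holds for $q=p$ with $\gamma=\infty$.

Inequality (1) handles bounded $m$. Part (a) therefore follows from the next statement.

**Proposition 5.** *Let $1<\gamma<\infty$ and $1<q\le\infty$. There are $C$ and $m_0$, depending only on $\gamma$ and $q$, such that*
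$$D_\gamma(W)\le CD\min\{m^{1/\gamma'},D^{\gamma-1}\}$$
*whenever $m\ge m_0$, $D\ge1$ and $D_q(c)\le D$.*

In its proof, constants depend only on $\gamma$ and $q$. We repeatedly use the variational inequality
$$\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi.\tag{6}$$
Passing from norms to entropies and then using the chain rule is a standard device for Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin 2009). The auxiliary Lemmas 8–10 are proved in Appendix C.

### A.3 An entropy inequality in one coordinate

Under a law $P$, let $Y_1,\dots,Y_M$ be independent with densities $f_1,\dots,f_M$ on $[0,1]$, and let $U$ be an independent uniform variable. The $Y_j$ cut $[0,1]$ into open gaps $G_1,\dots,G_m$. Let $R$ be the index of the gap containing $U$. Put
$$\bar f=\frac1M\sum_jf_j,\qquad h=\frac1M\sum_j\int(\sqrt{f_j}-1)^2,\qquad w_r=m\,\mathbb E_P|G_r|,\qquad v_r=m\,\mathbb E_P\!\int_{G_r}\bar f .$$
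Lemma 8 states that $v_r\le3$ and $\frac1m\sum_r(\sqrt{w_r}-1)^2\le25h$. A large value of $w_r$ can therefore come only from the region where $\bar f$ is small. To measure its effect, define
$$B=\{\bar f<1/2\},\qquad\mu_r=|B\cap G_r|,\qquad\xi=\log\Big(1+m^{\gamma-1}\sum_r\mu_r^\gamma\Big).$$
Let $\delta=1/(\gamma-1)$, so that $\gamma'=1+\delta$.

**Lemma 6.** *Let $Q$ be any law of $(Y,U)$. Put $\kappa_1=\mathrm{KL}(Q_Y\|P_Y)$ and $\kappa_2=\mathbb E_Q\mathrm{KL}(Q_{U|Y}\|\mathrm{unif})$. Then*
$$\mathrm{KL}(Q_R\|\mathrm{unif})\le(\gamma'-\delta/2)\,\kappa_1+\gamma'\kappa_2+C(h+\mathbb E_Q\xi).$$

*Proof.* We may assume that $\kappa_1$ and $\kappa_2$ are finite. Let $\tau=\max(1,m\mu_R)$ if $U\in B$, and $\tau=1$ otherwise. Splitting $G_r$ along $B$ gives
$$m\,\mathbb E_P[\tau^{-1};R=r]\le\min(w_r,\,2v_r+1)\le e^{z_r},\qquad z_r:=\min(w_r,7)-1\in[-1,6].$$
The log-sum inequality, applied to $Q$ and the measure $\tau^{-1}P$, yields
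$$\mathrm{KL}(Q_R\|\mathrm{unif})\le\kappa_1+\kappa_2+\mathbb E_Q[\log\tau+z_R].$$
By (6), conditionally on $Y$,
$$\mathbb E_Q[\log\tau+z_R]\le\delta\kappa_2+\delta\,\mathbb E_Q\log\int_0^1\tau^{\gamma-1}e^{z_R/\delta}\,du .$$

Put $Z=\int_0^1e^{z_R/\delta}du\ge e^{-1/\delta}$. Since $\int(\tau^{\gamma-1}-1)\,du\le e^\xi-1$, Bernoulli's inequality gives
$$\int_0^1\tau^{\gamma-1}e^{z_R/\delta}du\le Z\big(1+e^{7/\delta}(e^\xi-1)\big)\le Z\exp(e^{7/\delta}\xi).$$
By (6) and Jensen's inequality,
$$2\,\mathbb E_Q\log Z\le\kappa_1+\log\mathbb E_PZ^2\le\kappa_1+\log\Big(\frac1m\sum_rw_re^{2z_r/\delta}\Big).$$
The function $w\mapsto we^{2(\min(w,7)-1)/\delta}-1-(1+2/\delta)(w-1)$ vanishes to second order at $1$ and grows at most linearly. It is thus at most $C(\sqrt w-1)^2$ on $[0,\infty)$. The $w_r$ have mean one, so Lemma 8 bounds the last logarithm by $Ch$. Adding the estimates proves the lemma. ∎

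### A.4 Summing over the coordinates

Let $f_{jl}$ be the conditional density of $X_l(j)$ given $X_1(j),\dots,X_{l-1}(j)$. Let $\mathcal F_l$ be generated by the first $l$ coordinates of $\mathbf U$ and of all the reference points. Given $\mathcal F_{l-1}$, the $l$th coordinates are as in Section A.3. We add an index $l$ to the quantities defined there, and put
$$\Theta=\sum_{l=1}^d(h_l+\xi_l).$$
This is a function of the reference points alone.

Let $\mathbb Q$ have density proportional to $W(\mathbf R)^{\gamma-1}$ with respect to $\mathbb P$. Direct computation gives
$$D_\gamma(W)=\mathrm{KL}(\mathbb Q_{\mathbf R}\|\mathrm{unif})-\gamma'\,\mathrm{KL}(\mathbb Q\|\mathbb P).$$
Apply Lemma 6 to the conditional laws given $\mathcal F_{l-1}$. The chain rule and convexity of $\mathrm{KL}$ give
$$\mathrm{KL}(\mathbb Q_{\mathbf R}\|\mathrm{unif})\le\sum_l\mathbb E_{\mathbb Q}\mathrm{KL}(\mathbb Q_{R_l|\mathcal F_{l-1}}\|\mathrm{unif}),$$
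$$\sum_l\mathbb E_{\mathbb Q}(\kappa_{1l}+\kappa_{2l})=\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad\sum_l\mathbb E_{\mathbb Q}\kappa_{1l}\ge\mathrm{KL}(\mathbb Q_{\rm ref}\|\mathbb P_{\rm ref}).$$
Here "ref" denotes the law of the reference points, and the last inequality holds because the $f_{jl}$ do not depend on $\mathbf U$. With (6), we obtain
$$D_\gamma(W)\le C\,\mathbb E_{\mathbb Q}\Theta-\frac\delta2\mathrm{KL}(\mathbb Q_{\rm ref}\|\mathbb P_{\rm ref})\le\frac\delta2\log\mathbb Ee^{s\Theta},\qquad s=2C/\delta.\tag{7}$$

### A.5 Small sub-samples

Put $H_j=\sum_l\int(\sqrt{f_{jl}}-1)^2$ and $\bar H=\frac1M\sum_jH_j=\sum_lh_l$. The $H_j$ are independent. By Lemma 9 and Jensen's inequality, there is a constant $\theta>0$ with
$$\mathbb Ee^{t\bar H}\le e^{tD}\qquad(0\le t\le\theta M).\tag{8}$$
On $B_l$ we have $(\bar f_l^{1/2}-1)^2>1/12$, so convexity gives $|B_l|\le12h_l$. Using $\log(1+y^\gamma)\le\gamma y$, we get $\xi_l\le12\gamma m^{1/\gamma'}h_l$. Therefore
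$$s\Theta\le t\bar H,\qquad t:=13\gamma s\,m^{1/\gamma'}.$$
Choose $m_0\ge4$ so that $2t\le\theta M$ for $m\ge m_0$. Then (7) and (8) give $D_\gamma(W)\le CDm^{1/\gamma'}$ for all $m\ge m_0$.

It remains to prove $\mathbb Ee^{s\Theta}\le e^{CD^\gamma}$ when $m\ge C_1D^\gamma$, for a constant $C_1$ of our choice.

### A.6 Large sub-samples

We must control the long gaps that meet the sets $B_l$. A union bound over all coordinates would bring back $d$. We avoid it by showing that one typical reference point already locates a fixed share of these sets.

Let $\Omega=\{\bar H\le2D\}$. By (8),
$$\mathbb E[e^{s\Theta};\Omega^c]\le e^{-2tD}\,\mathbb Ee^{2t\bar H}\le1 .$$
Call $j$ *regular* if $H_j\le12D$, and put $A_{jl}=\{f_{jl}\le3/4\}$. On $\Omega$, at most $M/6$ indices are not regular. Each point of $B_l$ lies in $A_{jl}$ for at least $M/3$ indices, hence for at least $M/6$ regular ones. Thus, on $\Omega$,
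$$\sum_{j\text{ regular}}|A_{jl}\cap B_l\cap G_{lr}|\ge\frac M6\,\mu_{lr}.$$
Define
$$S_j=\mathbf 1\{j\text{ regular}\}\sum_{l,r}\log\Big(1+|A_{jl}\cap G_{lr}|\,(m|G_{lr}|)^{\gamma-1}\Big).$$
We have $\xi_l\le\sum_r\log(1+\mu_{lr}(m|G_{lr}|)^{\gamma-1})$. By concavity, $\log(1+y\mu')\ge(\mu'/\mu)\log(1+y\mu)$ for $0\le\mu'\le\mu$. Hence $\sum_l\xi_l\le\frac6M\sum_jS_j$ on $\Omega$. Jensen's inequality and exchangeability now give
$$\mathbb E[e^{s\Theta};\Omega]\le e^{2sD}\,\mathbb Ee^{6sS_1}.\tag{9}$$

Condition on $\mathbf X(1)$. If the index $1$ is not regular, then $S_1=0$. Otherwise the sets $A_{1l}$ are fixed and $\sum_l|A_{1l}|\le56H_1\le CD$.

A *cell* is a pair $(l,I)$, where $I$ is an open dyadic subinterval of $[0,1]$. It is *vacant* if $X_l(j)\notin I$ for all $j\ge2$. Two cells are disjoint if their coordinates differ or their intervals are disjoint. Let $I^*$ be the interval concentric with $I$ and seven times as long, and put
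$$\lambda_{l,I}=6s\log\Big(1+|A_{1l}\cap I^*|\,(4m|I|)^{\gamma-1}\Big).$$
These numbers satisfy
$$\lambda_{l,I}\le Cm^{1/\gamma'}|I|,\qquad\lambda_{l,I}\le C|A_{1l}\cap I^*|\,(m|I|)^{\gamma-1}.\tag{10}$$

Each gap $G$ contains an open dyadic interval $I$ with $|I|\ge|G|/4$, and then $G\subset I^*$. Choosing one in each gap produces a family of disjoint vacant cells whose weights $\lambda_{l,I}$ sum to at least $6sS_1$. Expanding the product of the factors $1+(e^{\lambda_{l,I}}-1)$ gives
$$e^{6sS_1}\le\sum_{\mathcal S}\mathbf 1\{\text{all cells of }\mathcal S\text{ are vacant}\}\prod_{(l,I)\in\mathcal S}(e^{\lambda_{l,I}}-1),$$
where $\mathcal S$ runs over all finite families of disjoint cells.

Apply Lemma 10 to each of the $M-1\ge m/2$ remaining points. For a constant $b_1>0$, the probability that $\mathcal S$ is vacant is at most $\prod_{\mathcal S}e^{-2b_1m|I|/D}$. If $C_1$ is large, the first bound in (10) gives $\lambda_{l,I}\le b_1m|I|/D$. Since $e^\lambda-1\le\lambda e^\lambda$,
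$$\log\mathbb E\big[e^{6sS_1}\mid\mathbf X(1)\big]\le\sum_{l,I}\lambda_{l,I}\,e^{-b_1m|I|/D}.$$
At each dyadic scale, the intervals $I^*$ cover a point at most seven times. By the second bound in (10), the right side is at most
$$CD\sum_{k\ge0}(m2^{-k})^{\gamma-1}e^{-b_1m2^{-k}/D}\le CD^\gamma .$$
The last step holds because $\sum_{k\in\mathbb Z}(2^{-k}y)^{\gamma-1}e^{-b_12^{-k}y}$ is bounded in $y>0$. With (7) and (9), this proves Proposition 5 and Theorem 1. ∎

## Appendix B. Proofs of Theorems 2 and 3 and Proposition 4

### B.1 Theorem 2

*Part (a).* We use a Hoeffding expansion, in the spirit of Han and Niles-Weed (2024). Let $\mathbb E_0$ denote expectation when all the $X_l(j)$ are independent and uniform, and let $\mathbf R$ be the rank vector of $\mathbf X(0)$. Put $\phi=c-1$. For $\|g\|_2=1$,
$$\langle g,c_m\rangle=\sum_{S\subset\{1,\dots,M\}}\mathbb E_0\Big[g(\mathbf R)\,c(\mathbf X(0))\prod_{j\in S}\phi(\mathbf X(j))\Big].$$

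Given $\mathbf X(0)$, take the Hoeffding decomposition of $g(\mathbf R)$ in the $Md$ variables $X_l(j)$, $j\ge1$. Its components are indexed by tuples $(A_1,\dots,A_d)$ of subsets of $\{1,\dots,M\}$. Their mean squares form a probability $\pi$ on these tuples. Permuting the reference values within any one coordinate leaves $\mathbf R$ unchanged. Under $\pi$, the $A_l$ are therefore independent uniform subsets given their sizes.

The one-dimensional marginals of $\phi$ vanish. Thus $\prod_{j\in S}\phi(\mathbf X(j))$ involves only tuples whose union is $S$ and which contain each element of $S$ at least twice. Let $\pi_S$ be the probability of these tuples. By Cauchy–Schwarz,
$$|\langle g,c_m\rangle|\le\|c\|_2\sum_{k=0}^M\|\phi\|_2^k\Big(\binom Mk\sum_{\#S=k}\pi_S\Big)^{1/2}.$$
It suffices to show that $\binom Mk\sum_{\#S=k}\pi_S\le2^k$.

Fix the sizes. Draw the elements of $A_1$ one at a time, then those of $A_2$, and so on. Record an up step when a label appears for the first time and a down step when it appears for the second time. Ignore the other draws. On the event in question, the steps form a Dyck path of length $2k$.

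Suppose that the path has height $y$ after $i$ down steps. Then $M-i$ labels have appeared at most once, and $y$ of them exactly once. All unseen labels are available for the next draw. So the next recorded step is down with conditional probability at most $y/(M-i)$.

The sum over Dyck paths of the product of the heights before the down steps counts the perfect matchings of $2k$ points. Hence
$$\sum_{\#S=k}\pi_S\le\frac{1\cdot3\cdots(2k-1)}{M(M-1)\cdots(M-k+1)}\le2^k\binom Mk^{-1}.$$

*Part (b).* In (2), take $d=m$, $a=e/m$, $k=7$ and $\varepsilon=a^{m/2}/m$. As $m\to\infty$, we have $\eta\to e/7$, $|\Delta_0|\to e^{-e}$ and $|\Delta_7|\to e^{7-e}/7!$. Also $\|\varepsilon u_d\|_2=1/m$. Thus
$$\|c-1\|_2^2\to e^e\Big[\Big(1-\frac e7\Big)^2+\Big(\frac e7\Big)^2\frac{7!}{e^7}\Big]-1=15.17\ldots<16 .$$
By (3), $\|c_m\|_2\ge m^{-1}\big(\sqrt e\,(1-e/7)+o(1)\big)^m$, and $\sqrt e\,(1-e/7)=1.0084\ldots$

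*Part (c).* Apply (4) with $q=p$, $a=e/m$ and $d=\lceil3p'm\rceil\le4p'm$. Then $7ad\le77p'$ and $D_p(c_m)\ge d-p'm\log4\ge p'm$. ∎

### B.2 Theorem 3

We return to the notation of Appendix A.

**Lemma 7.** *For every copula density in $L^2$, we have $D_1(W)\le C(\log m)\big(\|c-1\|_2^2/m\big)^{1/3}$, with $C$ absolute.*

*Proof.* Given $\mathcal F_{l-1}$, the rank $R_l$ has density $(w_{lr})_r$, which is bounded by $m$. On $(0,m]$ we have $w\log w-w+1\le C(\log m)(w-1-\log w)$. The chain rule and convexity give
$$D_1(W)\le\frac{C\log m}{m}\sum_l\mathbb E\sum_r(w_{lr}-1-\log w_{lr}).\tag{11}$$

Fix $l$. Write $Y_j=X_l(j)$, let $Z_j$ consist of the first $l-1$ coordinates of $\mathbf X(j)$, and let $V^{(k)}$ be the order statistics of $Y_1,\dots,Y_k$. Multiply the $m$ gap lengths by one independent Gamma$(m)$ variable. The products $E_r$ are unconditionally independent standard exponentials. Given $Z_1,\dots,Z_M$, their means are the $w_{lr}$. Inequality (6), with $\varphi=\sum_r(1-1/w_{lr})E_r$, yields the first inequality in
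$$\mathbb E\sum_r(w_{lr}-1-\log w_{lr})\le\mathrm{MI}(V^{(M)};Z_1,\dots,Z_M)\le\sum_{k=1}^M\mathrm{MI}(V^{(k)};Z_k),$$
where $\mathrm{MI}$ is mutual information. The second follows from the chain rule. Indeed, $(V^{(M)},Z_{k+1},\dots,Z_M)$ is a function of $V^{(k)}$ and of variables independent of $(V^{(k)},Z_k)$.

Given $Z_k$, the density of $V^{(k)}$ relative to its unconditional law is $\frac1k\sum_{i\le k}f_{kl}(Y_i)$. Jensen's inequality in $Y_1,\dots,Y_{k-1}$ gives
$$\mathrm{MI}(V^{(k)};Z_k)\le\mathbb E\int\psi_k(f_{kl}),\qquad\psi_k(y)=y\log\Big(1+\frac{y-1}k\Big)-\frac{y-1}k .$$
We have $\psi_k(y)\le(y-1)^2/k$ for $y\le2$, and $\psi_k(y)\le3y^{4/3}k^{-1/3}$ for $y\ge2$. Hence $\psi_k\le Ck^{-1/3}\omega$, where $\omega(y)=|\sqrt y-1|^{4/3}|y-1|^{2/3}$.

Let $c^{(l)}$ be the density of the first $l$ coordinates, with $c^{(0)}=1$, and write $c^{(l)}=c^{(l-1)}f_l$. By Hölder's inequality,
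$$\sum_l\int c^{(l-1)}\omega(f_l)\le\Big(\sum_l\int\sqrt{c^{(l-1)}}\,(\sqrt{f_l}-1)^2\Big)^{2/3}\Big(\sum_l\int\big(c^{(l)}-c^{(l-1)}\big)^2\Big)^{1/3}.$$
The first sum on the right telescopes to $2-2\int\sqrt c\le2$. The second equals $\|c-1\|_2^2$, by orthogonality of martingale differences. Summing over $k$ and substituting in (11) proves the lemma. ∎

Now let $c\le K$. Proposition 5, with $\gamma=10$ and $q=\infty$, gives $\|W\|_{10}\le C_K$. For $m<m_0$ this follows from $W\le K^M$. By Lemma 7 and Pinsker's inequality, $\|W-1\|_1\le C_Km^{-1/6}\sqrt{\log m}$. Since $4/27>1/7$, interpolation gives
$$\|W-1\|_2^2\le\|W-1\|_1^{8/9}\,\|W-1\|_{10}^{10/9}\le C_Km^{-1/7}.$$
Finally, $c_m^2\le W\,\mathcal K(c^2)$. The function $\mathcal K(c^2)$ has mean $\|c\|_2^2$ and is at most $K^2W$. Therefore
$$\|c_m\|_2^2\le\|c\|_2^2+K^2\big(\|W-1\|_1+\|W-1\|_2^2\big),$$
which proves the theorem. ∎

### B.3 Proposition 4

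Each gap length has the Beta$(1,M)$ law. By Hölder's inequality,
$$W(\mathbf r)=m^d\,\mathbb E\prod_l|G_{lr_l}|\le m^d\frac{d!\,M!}{(M+d)!}\le d!.$$
The upper bound follows from (5) with $q=p$. For $p=\infty$ it is, up to the factor $(m/M)^d$, Collet's domination.

For the lower bound, fix $d$ and let $m\to\infty$. Cut $[0,1-1/d]$ into $N=\lceil m\log m\rceil$ equal intervals. Choose a coordinate uniformly and draw its value uniformly in $[1-1/d,1]$. Then choose one of the $N$ intervals uniformly, and draw the other coordinates independently and uniformly in it. This defines a copula density $c'$ with maximum $K=N^{d-2}(1-1/d)^{1-d}\ge2$.

Put $a=(\log m)/m$, and let $c''=(1-a)u_0+au_d$ in the notation of Section 2.2. Set
$$c=(1-\varepsilon)c'+\varepsilon c'',\qquad\varepsilon=Ka^{d-1}\to0 .$$
For large $m$, the copula density $c$ has maximum $K$ and equals $K$ on $[0,a)^d$. Thus
$$\frac{c_m(1,\dots,1)}K\ge\int_{[0,\log m]^d}\mathbb P\big(X_l>y_l/m\text{ for all }l\big)^M\,d\mathbf y .$$
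Let $y_{(1)}\ge y_{(2)}$ be the two largest coordinates of $\mathbf y$. The $N$ intervals have length $o(1/m)$, so
$$m\,\mathbb P\big(X_l\le y_l/m\text{ for some }l\big)\to\frac1{d-1}\sum_k\max_{l\ne k}y_l=y_{(1)}+\frac{y_{(2)}}{d-1}.$$
By Fatou's lemma, the lower limit of $c_m(1,\dots,1)/K$ is at least
$$\int_{\mathbb R_+^d}e^{-y_{(1)}-y_{(2)}/(d-1)}\,d\mathbf y=d(d-1)\int_0^\infty y^{d-2}e^{-yd/(d-1)}\,dy=d!\Big(1-\frac1d\Big)^{d-1}.\qquad∎$$

## Appendix C. Tools for the proof of Theorem 1

### C.1 Expected gaps of independent variables

**Lemma 8.** *In the setting of Section A.3, $v_r\le3$ for all $r$, and $\frac1m\sum_r(\sqrt{w_r}-1)^2\le25h$.*

*Proof.* Let $F_j$ and $\bar F$ be the distribution functions of $f_j$ and $\bar f$. For $1\le r\le M$, let $V_r=Y_{J_r}$ be the $r$th order statistic.

Fix $j$ and condition on the other variables. Let $\alpha\le\beta$ be the values of $F_j$ at their order statistics of ranks $r-1$ and $r$, with the conventions $0$ and $1$ at the ends. Then $F_j(V_r)$ is the projection of the uniform variable $F_j(Y_j)$ onto $[\alpha,\beta]$. Its conditional mean is $\beta-(\beta^2-\alpha^2)/2$. Hence
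$$\mathbb EF_j(V_r)=\mathbb P(Y_j\le V_r)-\mathbb E[F_j(V_r);J_r=j].$$
Summing over $j$ gives $m\,\mathbb E\bar F(V_r)=r-e_r$, where $e_r=\mathbb E\,(F_{J_r}-\bar F)(V_r)$. With $e_0=e_m=0$, we get $v_r=1+e_{r-1}-e_r\le3$.

Next, $\sup_x|F_j(x)-x|\le\frac12\|f_j-1\|_1\le\|\sqrt{f_j}-1\|_2$. Since $(J_r)$ is a permutation,
$$\sum_re_r^2\le\sum_j\|F_j-\bar F\|_\infty^2\le4Mh .$$
It follows that $\frac1m\sum_r(\sqrt{v_r}-1)^2\le\frac1m\sum_r(v_r-1)^2\le16h$.

Finally, $w/m$ and $v/m$ are the images of the densities $1$ and $\bar f$ under one Markov kernel. Contraction and convexity of the squared Hellinger distance give $\frac1m\sum_r(\sqrt{w_r}-\sqrt{v_r})^2\le h$. The triangle inequality concludes. ∎

### C.2 Two consequences of a Rényi bound

Let $\mathbf X$ have copula density $c$, with $D_q(c)\le D$, $q>1$ and $D\ge1$. Let $f_l$ be the conditional density of $X_l$ given the preceding coordinates, and put $H=\sum_l\int(\sqrt{f_l}-1)^2$. The first lemma uses the classical martingale of the Hellinger process (Jacod and Shiryaev 2003, Chapter IV).

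**Lemma 9.** *With $\theta=\min(1,q-1)/4$, we have $\mathbb Ee^{\theta H}\le e^{\theta D}$.*

*Proof.* Put $a_l=\int\sqrt{f_l}=1-\frac12\int(\sqrt{f_l}-1)^2$. Each factor $f_l(X_l)^{-1/2}/a_l$ has conditional mean one, and $\prod_la_l\le e^{-H/2}$. Hence $\mathbb E[c(\mathbf X)^{-1/2}e^{H/2}]\le1$. Let $\nu=\theta/(1-2\theta)\le q-1$. Hölder's inequality gives
$$\mathbb Ee^{\theta H}=\mathbb E\big[\big(c(\mathbf X)^{-1/2}e^{H/2}\big)^{2\theta}c(\mathbf X)^\theta\big]\le\big(\mathbb E\,c(\mathbf X)^\nu\big)^{1-2\theta}=e^{\theta D_{1+\nu}(c)}\le e^{\theta D}.\qquad∎$$

**Lemma 10.** *There is $b>0$, depending only on $q$, such that for all Borel sets $A_1,\dots,A_d\subset[0,1]$,*
$$\mathbb P(X_l\notin A_l\text{ for all }l)\le\exp\Big(-\frac bD\sum_l|A_l|\Big).$$

*Proof.* Let $N=\#\{l:X_l\in A_l\}$ and $\Lambda=\sum_l|A_l|$. The marginals are uniform, so $\mathbb EN=\Lambda$. By Hölder's inequality, $\mathbb P(\mathbf X\in F)\le(e^D|F|)^{1/q'}$ for every Borel set $F$.

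The set $\{N=0\}$ has Lebesgue measure at most $e^{-\Lambda}$. If $\Lambda\ge2D$, its probability is therefore at most $e^{-\Lambda/(2q')}$, which suffices.

Suppose that $\Lambda<2D$. The set $\{N\ge k\}$ has Lebesgue measure at most $(e\Lambda/k)^k$. For $k\ge\max(2q',2e^2D)$ we have $e\Lambda/k\le\min(\Lambda,1/e)$, and so
$$\mathbb P(N\ge k)\le\Lambda\,e^{(D-k/2)/q'}.$$
There is thus an integer $k_0\le C(q)D$ with $\sum_{k>k_0}\mathbb P(N\ge k)\le\Lambda/2$. Since $\Lambda=\sum_{k\ge1}\mathbb P(N\ge k)$, we get $\mathbb P(N\ge1)\ge\Lambda/(2k_0)$. Hence $\mathbb P(N=0)\le e^{-\Lambda/(2k_0)}$. ∎

## References

Barakat, H. M., and El-Shandidy, M. A. (2004). Computing the distribution and expected value of the concomitant rank-order statistics. *Communications in Statistics – Theory and Methods* 33(11).

Bristiel, A., and Caputo, P. (2021). Entropy inequalities for random walks and permutations. arXiv:2109.06009.

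Carlen, E. A., and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19, 373–405.

Carlen, E. A., Lieb, E. H., and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis* 13(1).

Collet, J. (2007). Estimating copula measure using ranks and subsampling: a simulation study. arXiv:0709.3860.

Collet, J. (2013). Estimate dependence in medium dimensions, using ranks and sub-sampling. arXiv:1311.1687.

David, H. A., O'Connell, M. J., and Yang, S. S. (1977). Distribution and expected value of the rank of a concomitant of an order statistic. *Annals of Statistics* 5, 216–223.

Han, Y., and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Jacod, J., and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

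Liang, Y., and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Segers, J., Sibuya, M., and Tsukahara, H. (2017). The empirical beta copula. *Journal of Multivariate Analysis* 155, 35–51.

van Erven, T., and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60, 3797–3820.

Yang, S. S. (1977). General distribution theory of the concomitants of order statistics. *Annals of Statistics* 5, 996–1002.
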